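# Ranking Backwards in Time: The Cost of Adaptive Scheduling Vanishes at the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard guarantees for the dynamic Bradley-Terry-Luce (BTL) model assume that the comparison graphs do not depend on the outcomes. We study a season of $T$ periods in which an unknown scheduler picks each game after seeing all earlier results. In each period, each of the $n$ items plays at most $d$ games, and the comparison graph has algebraic connectivity at least $\lambda\gtrsim\log n$.

We show that the problem has a transition at $T^*=(d/\lambda)\log n$. Above it, a new spectral algorithm, which multiplies the transition matrices in reverse chronological order, estimates every linear functional of the weights at the rate of a schedule fixed in advance. It also tolerates drift. Below the transition no estimator can do this: in comparing two prescribed groups of $m\le n^{1-\varepsilon}$ items, every estimator loses a factor $\sqrt{m\log n}$. When $d/\lambda$ is a large constant we determine the minimax error on both sides. Maximum likelihood and the spectral method on the union graph lose a factor $\sqrt m$ even above the transition.

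**Keywords:** Statistical Learning, BTL Model, Adaptive Data Collection, Markov Chains, Martingales, Minimax Rates

## 1 Introduction

### 1.1 Problem Formulation and Related Work

In the BTL model each of $n$ items has a weight $w_i>0$, and $j$ beats $i$ with probability $w_j/(w_i+w_j)$. Estimating the weights is well understood when the pairs are chosen independently of the results. The spectral method, or Rank Centrality [NOS17], and the regularized maximum likelihood estimator (MLE) are optimal on Erdős-Rényi graphs [Che+19]. Recent work covers general graphs [HLX26, YM26].

**Dynamic BTL.** When the weights change with time, the usual approach is to pool the comparisons in a time window [Bon+20, KT21]. Oikonomou [Oik22] points out that consecutive days of a tournament are not independent, and extends [KT21] to positively correlated graphs. Zanetti [Zan26] analyzes Elo ratings in a changing Markovian environment.

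**Adaptive schedules.** The graphs of [Oik22] depend on each other, but not on the results. In a Swiss tournament or an online matchmaking system they depend on the results, often through a rule that the analyst does not know. Such dependence can be costly. In linear regression with adaptively chosen covariates, the squared error of one coordinate can grow by a factor of the dimension [Kha+21, Lin+23].

We ask when a sequence of comparison graphs may depend arbitrarily on the past at no statistical cost.

### 1.2 Our Contributions

Suppose that in each of $T$ periods the degrees are at most $d$ and the algebraic connectivity is at least $\lambda$. Put

$$K=d/\lambda,\qquad T^*=K\log n .$$

Up to a constant, $T^*$ is the usual bound on the mixing time of a lazy random walk that makes one step per period. Let $\mathcal R$ be the minimax error, over all such schedulers, for the difference between the average weights of two prescribed groups of $m\le n^{1-\varepsilon}$ items.

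1. We introduce the *Reverse Spectral Ranking Algorithm*. For $T\ge CT^*$, its error in any fixed direction $\mathbf a$ is sub-Gaussian at scale $\|\mathbf a\|_2/\sqrt{\lambda T}$, plus a drift term (Theorem 3.4.1). In particular
$$\mathcal R\asymp 1/\sqrt{m\lambda T}.$$
2. This many periods are necessary (Theorem 4.2.1). For $T\le cT^*$, with $K$ anywhere from a large constant to a small power of $n$,
$$\mathcal R\gtrsim\sqrt{\log n/(\lambda T)}.$$
So a constant factor in the length of the season changes the error by a factor of up to $n^{(1-\varepsilon)/2}$.
3. When $K$ is a large constant and $T\le c\log n$, we find the exact order (Corollary 4.2.2):
$$\mathcal R\asymp\min\{1,\ (\log n/T)^{3/2}/\sqrt\lambda\}.$$
4. The MLE and the union-graph spectral method do not benefit from the transition. A simple rule based only on past results forces an error of order $1/\sqrt{\lambda T}$ on them (Proposition 4.2.4).

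### 1.3 Organization

Section 2 collects known tools. Section 3 presents the model, the algorithm and the upper bounds. Section 4 proves the lower bounds.

**Notation.** The letters $c,C$ denote positive constants that may depend on the condition number $b$, and in Section 4 on $\varepsilon$. We take $n$ sufficiently large. The vector $\mathbf g^2$ is the entrywise square of $\mathbf g$, and $\|\mathbf g\|_S$ is the $\ell_2$ norm of $\mathbf g$ restricted to $S$.

## 2 Mathematical Tools

### 2.1 Concentration Inequalities

The first inequality follows from Hoeffding's lemma and the maximal inequality for nonnegative supermartingales.

**Theorem 2.1.1 (Azuma-Hoeffding).** *Let $Y_k\in\{0,1\}$ be adapted to $(\mathcal F_k)$, let $y_k=\mathbb E[Y_k\mid\mathcal F_{k-1}]$, and let $h_k$ be $\mathcal F_{k-1}$-measurable. For $x,v>0$,*

$$\mathbb P\Big[\exists l:\ \Big|\sum_{k\le l}h_k(Y_k-y_k)\Big|\ge x\ \text{ and }\ \sum_{k\le l}h_k^2\le v\Big]\le 2e^{-2x^2/v}.$$

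**Theorem 2.1.2 ([APS11]: Theorem 1).** *Let $\mathbf X_k\in\mathbb R^p$ be $\mathcal F_{k-1}$-measurable. Let $\zeta_k$ be $\mathcal F_k$-measurable, with $\mathbb E[e^{\theta\zeta_k}\mid\mathcal F_{k-1}]\le e^{\theta^2b^2/2}$ for all $\theta$. Fix $\lambda>0$ and put $\mathbf V_l=\lambda\mathbf I+\sum_{k\le l}\mathbf X_k\mathbf X_k^\top$. With probability at least $1-\delta$, for all $l$,*

$$\Big\|\mathbf V_l^{-1/2}\sum_{k\le l}\zeta_k\mathbf X_k\Big\|_2^2\le b^2\big(\log\det(\mathbf V_l/\lambda)+2\log(1/\delta)\big).$$

### 2.2 Testing, Expanders and Fixed Schedules

The algebraic connectivity of a multigraph is the second smallest eigenvalue of its unnormalized Laplacian.

**Lemma 2.2.1 ([Tsy09]: Lemma 2.6).** *For distributions $P,Q$ on a finite set, $\sum_y\min\{P(y),Q(y)\}\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

**Lemma 2.2.2 (see [Alo21]).** *There are absolute constants $D_0,c_0>0$ such that every sufficiently large vertex set carries a graph with degrees at most $D_0$ and algebraic connectivity at least $c_0$.*

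We call such a graph an *expander*. The next result is used only in Proposition 4.2.4.

**Theorem 2.2.3 ([YM26]: Theorem 3.1, for equal weights).** *Suppose that all weights are equal and that the schedule is fixed, with algebraic connectivity $\Lambda\ge C\log n$. With probability $1-O(n^{-10})$, the MLE and Rank Centrality both exist, and their centered log-weights are at most $C\log^{3/2}n/\sqrt\Lambda$ in absolute value.*

## 3 The Adaptive Dynamic BTL Model

### 3.1 Problem Setup

**Time.** The season consists of periods $1,\dots,T$. A period may contain many rounds, each with a sparse and disconnected graph.

**Preference Scores.** In period $t$ the items have deterministic weights $\mathbf w(t)\in\mathbb R_+^n$, normalized by $\sum_iw_i(t)=n$. We assume $\max_iw_i(t)/\min_iw_i(t)\le b$ for a fixed $b>1$, so all weights lie in $[1/b,b]$. We set $\mathbf w(0)=\mathbf w(1)$.

**Assumption 3.1.1.** $|\log w_i(t)-\log w_i(t-1)|\le M$ for all $i$ and $t$.

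For fixed $b$ this is equivalent, up to constants, to the Lipschitz assumption of [KT21, Oik22].

**Pairwise Comparisons.** Finitely many games are played, one at a time. Before game $k$, a *scheduler* chooses its period $t$, nondecreasing in $k$, and its pair $(i_k,j_k)$. The scheduler may use all earlier results and private randomness. Like the adversaries of [Aga+20, Oik22, YM26], it may also know the weights. It cannot alter a result.

Let $\mathcal F_{k-1}$ contain everything up to and including this choice. Let $Y_k=1$ if $j_k$ wins and $Y_k=0$ otherwise. Then

$$y_k:=\mathbb P[Y_k=1\mid\mathcal F_{k-1}]=\frac{w_{j_k}(t)}{w_{i_k}(t)+w_{j_k}(t)}.$$

**Comparison Graphs.** The games of period $t$ form a multigraph $G_t$. Its Dirichlet form is

$$\mathcal E_t(\mathbf g)=\sum_{k\in G_t}(g_{j_k}-g_{i_k})^2 .$$

**Definition 3.1.2.** A season is *$(d,\lambda)$-regular*, or simply *regular*, if every $G_t$ has degrees at most $d$ and algebraic connectivity at least $\lambda$.

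Regularity is an event that can be checked from the data. For example, if each $G_t$ is marginally $\mathcal G(n,p)$ with $np\ge C\log n$ and $L$ games per edge, and $T\le n^2$, then it holds with high probability with $d\asymp\lambda\asymp npL$.

**Goal.** We observe the games, their periods and their results, but not the scheduling rule. We want to estimate $\mathbf w:=\mathbf w(T)$.

### 3.2 Reverse Spectral Ranking Algorithm

Let

$$\mathbf Q_t=\sum_{k\in G_t}\mathbf e_{\mathrm{loser}(k)}\big(\mathbf e_{\mathrm{winner}(k)}-\mathbf e_{\mathrm{loser}(k)}\big)^\top$$

be the generator of the walk that moves from losers to winners. For $k\in G_t$ put $\zeta_k=(w_{i_k}(t)+w_{j_k}(t))(Y_k-y_k)$. Checking the two outcomes of each game gives

$$\mathbf w(t)^\top\mathbf Q_t\,\mathbf g=\sum_{k\in G_t}\zeta_k\,(g_{j_k}-g_{i_k}).\tag{3.1}$$

The right side is a martingale, provided that $\mathbf g$ is known before period $t$ begins.

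Rank Centrality on the pooled games solves $\hat{\mathbf w}^\top\sum_t\mathbf Q_t=0$. Its error is a sum of terms (3.1) in which $\mathbf g$ depends on the whole season, and this lets the scheduler bias it. We replace the sum by a product, ordered so that only the past enters $\mathbf g$.

**Algorithm 1: Reverse Spectral Ranking.**

*Input:* the games of each period, and the parameters $b,d,\lambda$.

*Output:* an estimate $\hat{\mathbf w}$ of $\mathbf w$.

1. Set $\alpha_*=1/(16b^4K)$ and $\Gamma_0=0$. For $t=1,\dots,T$ set
$$\alpha_t=\min\{\alpha_*,\ 8e^{\Gamma_{t-1}/2}/T\},\qquad\Gamma_t=\Gamma_{t-1}+\alpha_t,\qquad\eta_t=4b^2\alpha_t/\lambda .$$
2. Form $\mathbf P_t=\mathbf I+\eta_t\mathbf Q_t$ and $\mathbf \Pi=\mathbf P_T\mathbf P_{T-1}\cdots\mathbf P_1$.
3. Return the solution of $\hat{\mathbf w}^\top\mathbf \Pi=\hat{\mathbf w}^\top$ with $\sum_i\hat w_i=n$.

Since $\eta_t\le1/(4b^2d)$, every $\mathbf P_t$ is stochastic in a regular season. One step of the chain $\mathbf \Pi$ traverses the season from the last period to the first. In period $t$, the loser of each game hands a fraction $\eta_t$ of its rating to the winner.

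### 3.3 Previous Work

For correlated Erdős-Rényi graphs that ignore the results, [Oik22: Theorem 4.4.1] bounds the relative $\ell_2$ error of the union-graph method by $C\sqrt{\delta/(Lnp)}+CM\delta n$. Here $\delta$ is the radius of the time window and $p$ is the density of the union graph.

For a fixed graph with algebraic connectivity $\Lambda\gg\log^2n$, Han, Luo and Xu [HLX26] show that the MLE has entrywise error $O(\sqrt{\log n/\Lambda}+\log^2n/\Lambda)$.

The closest result is due to Yang and Ma [YM26: Theorem 4.2]. They start from a fixed, well connected graph and allow one batch of further games, chosen after its results are seen. The MLE and Rank Centrality then have entrywise error $O(\log^{3/2}n/\sqrt\Lambda)$, where $\Lambda$ refers to the final graph. They leave pair-specific errors open. They need no degree bound and no condition on separate periods. Under our regularity condition, every game may be adaptive and we control every linear functional.

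The principle behind Algorithm 1 has precedents. Predictable weights, with a bias governed by a product of contractions, are the basis of online debiasing in linear regression [Des+18, Kha+21]. Data are processed in reverse for linear system identification in [Jai+21]. Reversed composition of random maps underlies coupling from the past [PW96], which is applied to pairwise comparisons in [FKT22].

What we add is a contraction estimate for matrices that depend on the outcomes, step sizes that lose no logarithmic factor, and a proof that no method needs fewer periods.

### 3.4 Main Result

From now on we assume that $\lambda\ge C_1\log n$ for a sufficiently large $C_1=C_1(b)$, that $1\le K\le n$, and that $T\le n^2$.

**Theorem 3.4.1.** *Suppose that $M(T+T^*)\le c$ for a sufficiently small $c$. For every scheduler there is an event $\mathcal G$ with $\mathbb P[\text{regular but not }\mathcal G]\le n^{-5}$, on which $\hat{\mathbf w}$ is well defined, such that the following hold.*

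*(a) If $T\ge128b^4T^*$, then for every fixed $\mathbf a\in\mathbb R^n$ and $\delta\in(0,1)$,*

$$\mathbb P\left[\mathcal G\ \text{ and }\ |\mathbf a^\top(\hat{\mathbf w}-\mathbf w)|>C\|\mathbf a\|_2\sqrt{\frac{\log(2/\delta)}{\lambda T}}+CMT\|\mathbf a\|_1\right]\le\delta .$$

*(b) For any $T$, put*

$$\psi=\Big(1+\frac{T^*}{T}\Big)\Big(\sqrt{\frac{\log n}{\lambda T}}+MT\Big).$$

*If $\psi\le c$, then $\|\hat{\mathbf w}-\mathbf w\|_\infty\le C\psi$ on $\mathcal G$.*

**Remark 3.4.2.** In case (a), the relative $\ell_2$ error on $\mathcal G$ is $O(1/\sqrt{\lambda T}+MT)$ in mean square, with no factor $n$ in the drift term. One may also run the algorithm on the last $h$ periods only. If $h=(\log n/(\lambda M^2))^{1/3}$ lies between $CT^*$ and $T$, the entrywise error is $O((M\log n/\lambda)^{1/3})$, the usual rate for Lipschitz signals.

For the proof, put $\operatorname{Var}_t(\mathbf g)=\min_x\sum_iw_i(t)(g_i-x)^2$. In a regular season,

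$$\operatorname{Var}_t(\mathbf g)\le (b/\lambda)\,\mathcal E_t(\mathbf g).\tag{3.2}$$

The first lemma controls the noise for all $\mathbf g$ at once, using Maz'ya's dyadic truncation.

**Lemma 3.4.3.** *There is an event $\mathcal G_0$ with $\mathbb P[\text{regular but not }\mathcal G_0]\le2n^{-7}$, on which the season is regular and*

$$\mathbf w(t)^\top\mathbf Q_t\,\mathbf g^2\le\frac{\mathcal E_t(\mathbf g)}{2b}\qquad\text{for all $t$ and all $\mathbf g$ with }\mathbf w(t)^\top\mathbf g=0 .$$

*Proof.* Fix $t$ and a nonempty $S\subseteq[n]$. Let $\mathbf X_k$ be the restriction of $\mathbf e_{j_k}-\mathbf e_{i_k}$ to $S$ if $k\in G_t$, and zero otherwise. Given $\mathcal F_{k-1}$, the variable $\zeta_k$ is centered and lies in an interval of length $2b$. So we may apply Theorem 2.1.2, and we take $\delta=n^{-10|S|}$. These probabilities sum over all $t$ and $S$ to at most $2n^{-7}$.

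Let $\mathcal G_0$ be the event that the season is regular and all these bounds hold. By Hadamard's inequality the determinant is then at most $(1+K)^{|S|}$. By (3.1) and Cauchy-Schwarz, every $\mathbf x$ supported on $S$ satisfies

$$\mathbf w(t)^\top\mathbf Q_t\mathbf x\le5b\sqrt{|S|\log n}\ \sqrt{\mathcal E_t(\mathbf x)+\lambda\|\mathbf x\|_2^2}.\tag{3.3}$$

For $l\in\mathbb Z$, let $\mathbf h_l$ be $|\mathbf g|$ clipped to $[2^l,2^{l+1}]$. Put $\mathbf x_l=\mathbf h_l^2-4^l\mathbf 1$, which is supported on $S_l=\{i:|g_i|>2^l\}$. Then $\mathbf g^2=\sum_l\mathbf x_l$, and

$$\mathcal E_t(\mathbf x_l)\le16\cdot4^l\,\mathcal E_t(\mathbf h_l),\qquad\|\mathbf x_l\|_2^2\le9\cdot16^l|S_l|,$$

$$\sum_l\mathcal E_t(\mathbf h_l)\le\mathcal E_t(\mathbf g),\qquad\sum_l4^l|S_l|\le\tfrac43\|\mathbf g\|_2^2 .$$

Summing (3.3) over $l$ and using Cauchy-Schwarz again,

$$\mathbf w(t)^\top\mathbf Q_t\mathbf g^2\le6b\sqrt{\log n}\ \|\mathbf g\|_2\sqrt{16\,\mathcal E_t(\mathbf g)+12\lambda\|\mathbf g\|_2^2}.$$

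If $\mathbf w(t)^\top\mathbf g=0$, then $\|\mathbf g\|_2^2\le b\operatorname{Var}_t(\mathbf g)\le b^2\mathcal E_t(\mathbf g)/\lambda$ by (3.2). So the right side is at most $32b^3\sqrt{\log n/\lambda}\ \mathcal E_t(\mathbf g)$. This proves the claim when $C_1$ is large. □

**Lemma 3.4.4.** *On $\mathcal G_0$, for all $t$ and $\mathbf g$,*

$$\operatorname{Var}_t(\mathbf P_t\mathbf g)\le\operatorname{Var}_t(\mathbf g)-\frac{\eta_t}{4b}\mathcal E_t(\mathbf g)\le(1-\alpha_t)\operatorname{Var}_t(\mathbf g).$$

*Proof.* Since $\mathbf P_t\mathbf 1=\mathbf 1$, we may assume $\mathbf w(t)^\top\mathbf g=0$. Apply the identity $2x(x'-x)=(x'^2-x^2)-(x'-x)^2$ to each game, with $x$ and $x'$ the values of $\mathbf g$ at the loser and the winner. Together with Lemma 3.4.3 this gives

$$2\sum_iw_i(t)\,g_i(\mathbf Q_t\mathbf g)_i\le\mathbf w(t)^\top\mathbf Q_t\mathbf g^2-\frac{\mathcal E_t(\mathbf g)}b\le-\frac{\mathcal E_t(\mathbf g)}{2b}.$$

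Each item loses at most $d$ games, so $\sum_iw_i(t)(\mathbf Q_t\mathbf g)_i^2\le bd\,\mathcal E_t(\mathbf g)$. Hence

$$\operatorname{Var}_t(\mathbf P_t\mathbf g)\le\sum_iw_i(t)\big(g_i+\eta_t(\mathbf Q_t\mathbf g)_i\big)^2\le\operatorname{Var}_t(\mathbf g)-\eta_t\Big(\frac1{2b}-\eta_tbd\Big)\mathcal E_t(\mathbf g).$$

The first inequality follows from $\eta_t\le1/(4b^2d)$, and the second from (3.2). □

Given $\mathbf a$, define $\mathbf g_0=\mathbf a$ and $\mathbf g_t=\mathbf P_t\mathbf g_{t-1}$. Then $\mathbf g_T=\mathbf \Pi\mathbf a$, and $\mathbf g_{t-1}$ is known before the first game of period $t$.

**Lemma 3.4.5.** *Let $\rho=e^{-\alpha_*T/8}$. On $\mathcal G_0$, for all $\mathbf a$,*

$$\sum_{t=1}^T\eta_t^2\,\mathcal E_t(\mathbf g_{t-1})\le\frac{C\|\mathbf a\|_2^2}{\lambda T}\qquad\text{and}\qquad\operatorname{Var}_T(\mathbf \Pi\mathbf a)\le\rho^2\operatorname{Var}_T(\mathbf a).$$

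*Proof.* Put $U_t=e^{-Mt}\operatorname{Var}_t(\mathbf g_t)$. We have $\operatorname{Var}_t\le e^M\operatorname{Var}_{t-1}$ and $MT\le1$. So Lemma 3.4.4 gives

$$\eta_t\mathcal E_t(\mathbf g_{t-1})\le4eb\,(U_{t-1}-U_t),\qquad U_t\le e^{-\Gamma_t}U_0 .$$

Terms with $U_{t-1}=0$ vanish. For the others, the choice of step sizes gives $\eta_t\le\frac{32b^2}{\lambda T}\sqrt{U_0/U_{t-1}}$. Therefore

$$\sum_t\eta_t^2\mathcal E_t(\mathbf g_{t-1})\le\frac{C\sqrt{U_0}}{\lambda T}\sum_t\frac{U_{t-1}-U_t}{\sqrt{U_{t-1}}}\le\frac{C\sqrt{U_0}}{\lambda T}\sum_t2\big(\sqrt{U_{t-1}}-\sqrt{U_t}\big)\le\frac{2CU_0}{\lambda T}.$$

Since $U_0\le b\|\mathbf a\|_2^2$, the first claim follows.

Whenever $\alpha_t<\alpha_*$, the quantity $e^{-\Gamma_t/2}$ drops by at least $e^{-\Gamma_{t-1}/2}\alpha_t/4=2/T$. It starts at $1$ and stays positive, so this happens at most $T/2$ times. Hence $\Gamma_T\ge\alpha_*T/2$. Finally,

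$$\operatorname{Var}_T(\mathbf \Pi\mathbf a)=e^{MT}U_T\le e^{2MT-\Gamma_T}\operatorname{Var}_T(\mathbf a),$$

and $M\le\alpha_*/8$ because $MT^*\le c$. □

Next we show that the true weights are almost stationary for $\mathbf \Pi$. Put

$$\mathbf r^\top=\mathbf w^\top\mathbf \Pi-\mathbf w^\top,\qquad Z_t(\mathbf a)=\sum_{\tau\le t}\eta_\tau\,\mathbf w(\tau)^\top\mathbf Q_\tau\mathbf g_{\tau-1}.$$

**Lemma 3.4.6.** *For every fixed $\mathbf a$ and $\delta\in(0,1)$,*

$$\mathbb P\Big[\mathcal G_0\text{ and }\max_t|Z_t(\mathbf a)|>C\|\mathbf a\|_2\sqrt{\log(2/\delta)/(\lambda T)}\Big]\le\delta.\tag{3.4}$$

*Moreover, there is an event $\mathcal G\subseteq\mathcal G_0$ with $\mathbb P[\mathcal G_0\setminus\mathcal G]\le n^{-7}$ on which, for all $\mathbf a$,*

$$|\mathbf r^\top\mathbf a-Z_T(\mathbf a)|\le10bMT\|\mathbf a\|_1,\qquad\|\mathbf r\|_\infty\le C\Big(\sqrt{\frac{\log n}{\lambda T}}+MT\Big).\tag{3.5}$$

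*Proof.* By (3.1), $Z_t(\mathbf a)$ is a partial sum of $\sum_kh_k(Y_k-y_k)$, where for $k\in G_\tau$

$$h_k=\eta_\tau\big(w_{i_k}(\tau)+w_{j_k}(\tau)\big)\big(g_{\tau-1,j_k}-g_{\tau-1,i_k}\big).$$

This coefficient is $\mathcal F_{k-1}$-measurable. On $\mathcal G_0$, Lemma 3.4.5 gives $\sum_kh_k^2\le C\|\mathbf a\|_2^2/(\lambda T)$. So (3.4) follows from Theorem 2.1.1.

Obtain $\mathcal G$ from $\mathcal G_0$ by removing the events in (3.4) for $\mathbf a=\mathbf e_1,\dots,\mathbf e_n$ and $\delta=n^{-8}$. On $\mathcal G$,

$$\max_{t,u}|Z_t(\mathbf e_u)|\le C\sqrt{\log n/(\lambda T)}\le1 .$$

Take $\mathbf a=\mathbf e_u$, so that $\mathbf g_t\ge0$, and put $\mu_t=\mathbf w(t)^\top\mathbf g_t$. Then

$$\mu_t=w_u(1)+Z_t(\mathbf e_u)+\sum_{\tau\le t}\big(\mathbf w(\tau)-\mathbf w(\tau-1)\big)^\top\mathbf g_{\tau-1}.$$

The $\tau$-th term of the last sum is at most $2M\mu_{\tau-1}$ in absolute value. Since $MT\le1/4$, we get $\max_t\mu_t\le2(b+1)\le4b$. So that sum is at most $8bMT$ in absolute value.

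Now $r_u=\mu_T-w_u(T)$ and $|w_u(T)-w_u(1)|\le2bMT$. Hence $|r_u-Z_T(\mathbf e_u)|\le10bMT$. Both parts of (3.5) follow, the first by linearity in $\mathbf a$. □

*Proof of Theorem 3.4.1.* Work on $\mathcal G$. The matrix $\mathbf \Pi$ is stochastic and strictly contracts $\operatorname{Var}_T$. So it has a unique stationary distribution, and $\mathbf w^\top\mathbf \Pi^l\to\hat{\mathbf w}^\top$. Telescoping gives

$$\mathbf a^\top(\hat{\mathbf w}-\mathbf w)=\sum_{l\ge0}\mathbf r^\top\mathbf \Pi^l\mathbf a.\tag{3.6}$$

Since $\mathbf r^\top\mathbf 1=0$, Lemma 3.4.5 gives

$$|\mathbf r^\top\mathbf \Pi^l\mathbf a|\le b\sqrt n\,\rho^l\,\|\mathbf r\|_\infty\|\mathbf a\|_2.\tag{3.7}$$

(a) Here $\rho\le1/n$. By (3.5) and (3.7), the terms with $l\ge1$ contribute at most $C\|\mathbf a\|_2(1/\sqrt{\lambda T}+MT)$, and $\|\mathbf a\|_2\le\|\mathbf a\|_1$. The term $l=0$ is bounded by (3.4) and (3.5).

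(b) Put $\theta=b\|\mathbf r\|_\infty$ and $l_0=\lceil\log n/\log(1/\rho)\rceil\le1+128b^4T^*/T$. Then $\theta l_0\le C\psi\le1$.

Entrywise, $|\mathbf r|\le\theta\mathbf w$ and $\mathbf w^\top\mathbf \Pi\le(1+\theta)\mathbf w^\top$. So for $l<l_0$,

$$|\mathbf r^\top\mathbf \Pi^l\mathbf e_u|\le\theta(1+\theta)^lw_u\le eb\,\theta .$$

By (3.7), the terms with $l\ge l_0$ sum to at most $\theta/(1-\rho)\le2\theta l_0$. Hence (3.6) gives $|\hat w_u-w_u|\le C\theta l_0\le C\psi$. □

## 4 Lower Bounds

### 4.1 Problem Setup

We now take $M=0$. Fix disjoint sets $A,B\subseteq[n]$ of size $m$ before the season, and let

$$\Delta(\mathbf w)=\frac1m\sum_{i\in A}w_i-\frac1m\sum_{i\in B}w_i .$$

For $m=1$ this compares two items, and for large $m$ it compares two leagues.

**Definition 4.1.1.** The minimax error $\mathcal R$ is the infimum of all $x$ for which some estimator satisfies $\mathbb P[|\hat\Delta-\Delta(\mathbf w)|>x]\le1/4$ for every admissible $\mathbf w$ and every scheduler that always produces a regular season.

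Let $C_0$ be a large absolute constant, determined by the connectivity estimates below. Put $N=\lceil C_0\lambda\rceil$ and $K_0=2C_0(D_0+4)$. Throughout this section $K\ge K_0$, so that $(D_0+4)N\le d$.

### 4.2 Main Results

**Theorem 4.2.1.** *Fix $\varepsilon\in(0,1/2]$ and let $m\le n^{1-\varepsilon}$.*

*(a) If $K\le n^{\varepsilon/10}$ and $T\le\varepsilon T^*/(20K_0)$, then*
$$\mathcal R\ge c\sqrt{\frac{\log n}{\lambda T}}.$$

*(b) If $T\le(\varepsilon/36)\log n$, then*
$$\mathcal R\ge c\min\Big\{1,\ \frac{\log n}{T}\sqrt{\frac{\log n}{\lambda T}}\Big\}.$$

**Corollary 4.2.2.** *If $T\ge128b^4T^*$, then $\mathcal R\asymp1/\sqrt{m\lambda T}$. If $K$ is bounded, $m\le n^{1-\varepsilon}$ and $T\le(\varepsilon/36)\log n$, then*

$$\mathcal R\asymp\min\{1,(\log n/T)^{3/2}/\sqrt\lambda\}.$$

*Proof.* The first upper bound is Theorem 3.4.1(a) with $\mathbf a=(\mathbf 1_A-\mathbf 1_B)/m$. The second is Theorem 3.4.1(b), or the estimator $\hat\Delta=0$ when $\psi>c$. The second lower bound is Theorem 4.2.1(b).

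For the first lower bound, play each edge of a fixed expander $N$ times per period, and take $\mathbf w=\mathbf 1\pm x(\mathbf 1_A-\mathbf 1_B)$. The two laws have divergence $O(x^2m\lambda T)$. For $x=c/\sqrt{m\lambda T}$ their total variation distance is at most $1/4$, while $\Delta=\pm2x$. □

**Remark 4.2.3.** The loss in Theorem 4.2.1 is caused by adaptivity. Suppose that a regular schedule is fixed in advance, with $K\le n/4$ and $\lambda T\ge CT^*\log n$. Assign each game independently and uniformly to one of $T'=\lceil512b^4T^*\rceil$ artificial periods. By the scalar and matrix Chernoff bounds [Tro12], the new season is $(2dT/T',\lambda T/(2T'))$-regular with high probability. Theorem 3.4.1(a) then gives error $O(1/\sqrt{m\lambda T})$, even if $T=1$.

**Proposition 4.2.4.** *Let $T$ be even, $\lambda T\ge C\log^3n$ and $C\le m\le n/4$, and let all weights be equal. There is an always regular scheduler, using only past results, for which the MLE and Rank Centrality on the pooled games each satisfy $\Delta(\hat{\mathbf w})\ge c/\sqrt{\lambda T}$ with probability at least $0.9$.*

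### 4.3 Twins

Both parts of Theorem 4.2.1 hide which of $A$ and $B$ is the stronger group. Their members only meet opponents of their own strength, chosen among items whose records so far are ambiguous. Those opponents must then be protected in the same way. The scheduler succeeds as long as the protected set stays much smaller than $n$.

**Construction 4.3.1.** Fix an integer $H\ge1$ and $s>0$ with $2Hs\le\log b$. A *twin of level* $j\in\{1,\dots,H\}$ is an ordered pair of items with weights proportional to $e^{\sigma js}$ and $e^{-\sigma js}$. The sign $\sigma$ is its *orientation*.

The *targets* are $m$ twins of level $H$ whose first items form $A$ and whose second items form $B$. They share one uniformly random orientation. All other twins have independent uniform orientations.

The remaining items form the *ground* $W$. They have level $0$ and weight proportional to $1$. We will always have $|W|\ge n/2$. Fix an expander on $W$, and give each item outside $W$ its own partner in $W$.

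The scheduler uses games inside $W$ and two kinds of *matches of length $L$*:

- In a *ground match*, each item of a twin plays its partner $L$ times.
- In a match between two twins, the two stronger items play each other $L$ times, and so do the two weaker items.

The games of a match are listed in the order of the item labels. So the pairings disclose only the product of the two orientations.

The scheduler may also *test* a twin on a set of its matches, all against opponents one level lower. Given the pairings, the results $y$ of these matches have law $P_+$ or $P_-$, according to the twin's orientation $\sigma$. The twin *passes* with probability

$$\min\{P_+(y),P_-(y)\}/P_\sigma(y).$$

Each game contributes $s\tanh(s/2)\le s^2/2$ to $\mathrm{KL}(P_+\|P_-)$. By Lemma 2.2.1, for matches of total length $L$ and for either orientation,

$$\mathbb P[\text{pass}]\ge\tfrac12e^{-Ls^2}.\tag{4.1}$$

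In our constructions no match enters two tests. The choice of matches and tests is a function of the earlier verdicts, and "first" refers to a fixed order on the twins.

**Lemma 4.3.2.** *Suppose that such a scheduler is always regular. Suppose that, with probability at least $0.9$, the verdicts determine a set $\mathcal C$ of twins that contains the targets and satisfies the following.*

1. *No twin of $\mathcal C$ fails a test or meets a twin outside $\mathcal C$.*
2. *Every match of a twin of $\mathcal C$ either enters a test or is against a twin of the same level.*

*Then $\mathcal R\ge2\tanh(Hs)$.*

*Proof.* Reveal the verdicts to the estimator as well. Fix a transcript for which $\mathcal C$ exists, and reverse the orientation of every twin in $\mathcal C$. This preserves the prior. It also preserves the conditional probability of the transcript:

- The pairings depend on products of orientations, which do not change.
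- Games between twins of equal level are fair coins.
- A passed test, together with its results $y$, contributes the factor $\min\{P_+(y),P_-(y)\}$ under either orientation.
- No other factor involves $\mathcal C$.

Hence the orientation of the targets is uniform given the transcript. The factor that normalizes the weights does not depend on the orientations and is at most $\cosh(Hs)$. So $\Delta(\mathbf w)$ takes two opposite values, each of size at least $2\tanh(Hs)$.

Under the prior, every estimator therefore errs by at least $2\tanh(Hs)$ with probability at least $0.45$. The same holds for some fixed choice of orientations. □

To verify regularity in a period $t$, we take $\mathbf f$ with mean zero on $W$ and put $E=\sqrt{\mathcal E_t(\mathbf f)/N}$. It suffices to show $\|\mathbf f\|_2^2\le C_0E^2$, since then $G_t$ has algebraic connectivity at least $N/C_0\ge\lambda$.

### 4.4 Proof of Theorem 4.2.1(a)

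Take $H=1$ and

$$s=\min\Big\{\sqrt{\frac{\varepsilon\log n}{20TN}},\ \frac{\log b}2\Big\},\qquad\kappa=\min\Big\{T,\ \Big\lfloor\frac d{(D_0+4)N}\Big\rfloor\Big\}.$$

Then $1\le\kappa\le K$ and $T/\kappa\le\max\{1,2K_0T/K\}\le(\varepsilon/10)\log n$.

Besides the targets, create $T$ *cohorts* of $\lceil n^{1-\varepsilon/2}\rceil$ twins each. This uses $o(n)$ items. The scheduler maintains a *club*, which initially consists of the targets. Let $v_t$ be its number of twins after period $t$.

**The schedule.** Period $t$ has three steps.

1. Each ground edge is played $\kappa N$ times. Each twin outside the club plays a ground match, of length $\kappa N$ in cohort $t$ and of length $N$ otherwise.
2. Each twin of cohort $t$ is tested on all its matches so far. The first $\lceil v_{t-1}/\kappa\rceil$ twins that pass are the *recruits*.
3. Each twin of the club plays a match of length $N$ against a recruit, with at most $\kappa$ such matches per recruit. The recruits then join the club.

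If too few twins pass, the scheduler *gives up*. It stops recruiting, and from this period on the twins of the club play ground matches of length $N$.

**Success.** Since $v_t+\kappa\le(1+1/\kappa)(v_{t-1}+\kappa)$, we have

$$v_t\le(m+\kappa)e^{T/\kappa}\le2n^{1-0.9\varepsilon}.$$

Each test has total length at most $2TN$, and the tests of a cohort are independent. By (4.1), the expected number of passes in a cohort is at least $\frac12n^{1-0.6\varepsilon}$. By the Chernoff bound, the scheduler gives up with probability $o(1)$. If it does not, the final club satisfies the conditions on $\mathcal C$ in Lemma 4.3.2.

**Regularity.** All degrees are at most $(D_0+4)\kappa N\le d$. Let $R$ be the items of the recruits, $O$ the items of the club that play them, and $F$ the other items outside $W$. The expander gives the first bound below, and the triangle inequality along the matches gives the rest:

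$$\|\mathbf f\|_W\le\frac E{\sqrt{c_0\kappa}},\qquad\|\mathbf f\|_R\le\|\mathbf f\|_W+\frac E{\sqrt\kappa},$$

$$\|\mathbf f\|_O\le\sqrt\kappa\,\|\mathbf f\|_R+E,\qquad\|\mathbf f\|_F\le\|\mathbf f\|_W+E .$$

Thus $\|\mathbf f\|_2^2\le C_0E^2$. Lemma 4.3.2 now gives $\mathcal R\ge2\tanh s\ge c\sqrt{\log n/(\lambda T)}$. □

### 4.5 Proof of Theorem 4.2.1(b)

We now stack many levels. The difficulty is that a recruit of high level cannot have played the ground. It must itself have been protected in all earlier periods. Take

$$H=\Big\lfloor\frac{\varepsilon\log n}{36T}\Big\rfloor\ge1,\qquad s=\min\Big\{\sqrt{\frac{\varepsilon\log n}{4TN}},\ \frac{\log b}{2H}\Big\},$$

and put

$$\beta=5^{T+1},\qquad q=\lceil24e^{Ns^2}\rceil,\qquad n_j(t)=2\cdot5^T\lceil n^{1-\varepsilon}\rceil\,q^{T-t}(2\beta)^{H-j}.$$

Besides the targets, create $n_j(0)$ twins of each level $j$. They use $o(n)$ items, because

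$$\sum_jn_j(0)\le8n^{1-\varepsilon}\,125^T\,e^{TNs^2}\,50^{TH}\le8n^{1-\varepsilon}e^{TNs^2+9TH}\le8n^{1-\varepsilon/2}.$$

Each twin is either *retired* or belongs to a *cluster*. Two clusters merge when twins from them meet, and clusters retire as a whole. One cluster is the club, which initially consists of the targets. The other clusters are *free*, and each has a *root*. Initially each twin other than the targets is the root of its own cluster.

Give a twin of level $j$ the *mass* $\beta^j$, and put $\varphi_t=5(5^t-1)/(2\beta)\le1/2$. We maintain the following invariant after period $t$:

- For each $j$, there are $n_j(t)$ free clusters with a root of level $j$.
- In such a cluster, the other twins have level below $j$ and total mass at most $\varphi_t\beta^j$.
- The club has mass at most $5^tm\beta^H$.

**The schedule.** In period $t$ all matches have length $N$.

1. *Trials.* At each level $j$, the first half of the roots are *heads*. A head of level $1$ plays a ground match. A head of level $j\ge2$ plays a root of level $j-1$ that is not a head, and no such root is used twice. Each head is tested on this match. At level $j$, the first $3n_j(t)$ heads that pass are *kept*, with their clusters. All other free clusters retire.
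2. *Links.* A twin is a *dependent* if it is neither retired nor a kept head. Each dependent plays two kept heads of its own level, and no head is used twice.
3. *Ground.* Each retired twin plays a ground match, and each ground edge is played $N$ times.
4. At level $j$, the first $n_j(t)$ kept heads not used in Step 2 become the new roots. The clusters of the other unused heads retire.

If too few heads pass in Step 1, the scheduler gives up and retires all twins, including the club.

**Success.** At level $j$ there are $q\,n_j(t)/2$ tests, which are independent given the past. By (4.1), at least $6n_j(t)$ passes are expected. By the Chernoff bound and a union bound over the $TH\le\log n$ pairs $(t,j)$, the scheduler gives up with probability $o(1)$.

**The invariant.** After Step 1, the dependents in the cluster of a kept head of level $j$ have level below $j$. Their total mass is at most

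$$\varphi_{t-1}\beta^j+(1+\varphi_{t-1})\beta^{j-1}\le(\varphi_{t-1}+2/\beta)\beta^j=\varphi_t\beta^j/5\le\beta^j/10 .$$

Counting the club as well, the number of dependents of level $j$ is at most

$$5^Tm\beta^{H-j}+\sum_{i>j}3n_i(t)\frac{\beta^{i-j}}{10}\le\frac{n_j(t)}2+\frac{3n_j(t)}{10}\le n_j(t).$$

So Step 2 can be carried out, and it leaves at least $n_j(t)$ heads of level $j$ unused.

A link hangs the cluster of a head below a dependent. That dependent lies in the club or in the cluster of a head of higher level. So the links form a forest on the clusters, whose roots are the club and the clusters of the unused heads.

We claim that everything below a kept head of level $j$ has lower level and mass at most $\varphi_t\beta^j$. Argue by induction on $j$. A dependent of level $i<j$ acquires two heads of level $i$ together with everything below them, of total mass at most $2(1+\varphi_t)\beta^i\le4\beta^i$. So the mass of the dependents is multiplied by at most $5$, which proves the claim. The mass of the club is likewise multiplied by at most $5$. This restores the invariant.

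**Regularity.** An item outside $W$ plays at most three matches per period, and a ground item plays at most $(D_0+2)N$ games. Let $R$, $O$ and $F$ be the items of the kept heads, of the dependents, and of the twins that play in Step 3.

Each item of $R$ plays its own item of $O\cup W$ in Step 1. Each item of $O$ plays its own two items of $R$ in Step 2. Hence

$$\|\mathbf f\|_R\le\|\mathbf f\|_O+\|\mathbf f\|_W+E,\qquad\sqrt2\,\|\mathbf f\|_O\le\|\mathbf f\|_R+E .$$

It follows that $(\sqrt2-1)\|\mathbf f\|_O\le\|\mathbf f\|_W+2E$. Also $\|\mathbf f\|_W\le E/\sqrt{c_0}$ and $\|\mathbf f\|_F\le\|\mathbf f\|_W+E$. Thus $\|\mathbf f\|_2^2\le C_0E^2$.

**Conclusion.** Suppose that the scheduler does not give up. A twin of the final club was never retired, so each of its matches is a link or a passed trial. Every twin that it met is also in the final club. Lemma 4.3.2 gives $\mathcal R\ge2\tanh(Hs)$, which is the stated bound. □

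### 4.6 Proof of Proposition 4.2.4

We use the classical bias of a sample mean under adaptive sampling (see [Nie+18]), arranged so that it does not average out over a group.

Write $A=\{p_1,\dots,p_m\}$ and $B=\{p_1',\dots,p_m'\}$. Put an expander on the remaining items $W$, and choose distinct $u_1,\dots,u_m\in W$. In each period, play $N$ games on each expander edge and on each pair $p_iu_i$ and $p_i'u_i$. In the second half of the season, double the games of $p_i$ if it had a losing record in the first half. Double the games of $p_i'$ if it had a winning record. As above, this season is regular.

Put $\nu=NT/2$. Let $\xi_i$ be the wins minus the losses of $p_i$, divided by its number of games, and define $\xi_i'$ likewise for $p_i'$. If $X$ is the wins minus the losses of $p_i$ in the first half, then

$$\mathbb E\xi_i=\Big(\frac1{2\nu}-\frac1{3\nu}\Big)\mathbb EX_+\ge\frac c{\sqrt\nu},\qquad\mathbb E\xi_i^2\le\frac1\nu .$$

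The variable $\xi_i'$ has the law of $-\xi_i$. By Theorem 2.1.1, all these variables lie in $[-1/2,1/2]$ with probability $1-o(1)$.

Since $p_i$ is a leaf, both estimators give $\hat w_{p_i}/\hat w_{u_i}=(1+\xi_i)/(1-\xi_i)$, and similarly for $p_i'$. Therefore

$$\frac{\hat w_{p_i}-\hat w_{p_i'}}{\hat w_{u_i}}\ge J_i:=2\xi_i-2\xi_i'-4\xi_i'^2 .$$

The $J_i$ are independent, with mean at least $c/\sqrt\nu$ and variance at most $C/\nu$.

Leaves do not affect the ratios of the estimated weights inside $W$. These ratios are therefore functions of the expander games alone, and are independent of the $J_i$. By Theorem 2.2.3 they lie in $[1/2,2]$ with probability $1-o(1)$. Then all $\hat w_i$ lie between two absolute positive constants. Finally,

$$\Delta(\hat{\mathbf w})\ge\hat w_{u_1}\cdot\frac1m\sum_i\frac{\hat w_{u_i}}{\hat w_{u_1}}J_i .$$

Apply Chebyshev's inequality conditionally on the expander games. It shows that the right side is at least $c/\sqrt\nu$ with probability $1-C/m-o(1)$. □

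## 5 Conclusion

### 5.1 Summary

In a regular season of at least $C(d/\lambda)\log n$ periods, arbitrary dependence of the comparison graphs on past results costs only a constant factor. Reverse Spectral Ranking achieves this, while the MLE and pooled Rank Centrality do not. With a sufficiently small constant multiple of $(d/\lambda)\log n$ periods, every estimator can be made to lose a polynomial factor on comparisons of large groups.

### 5.2 Future Work

- We locate the transition up to constant factors. Does it occur at a sharp constant?
- Below the transition we know the exact order of $\mathcal R$ only when $d/\lambda$ is bounded.
- The schedulers of Theorem 4.2.1 depend on the true weights. The threshold for a public rule that uses only past results remains open.
- Algorithm 1 needs $b$, $d$ and $\lambda$ as inputs, and we have not optimized the dependence on $b$.
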